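\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cX}{\mathcal X}\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}\newcommand{\eps}{\varepsilon}
\newcommand{\Hel}{\mathsf H^2}\newcommand{\halt}{\mathtt{halt}}
\DeclareMathOperator{\Pdim}{Pdim}\DeclareMathOperator{\DSdim}{DSdim}
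\DeclareMathOperator{\Fork}{Fork}\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\Bag}{Bag}\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\Loo}{Loo}
\newtcolorbox{plainbox}[1]{breakable,colback=white,colframe=black!35,
  coltitle=black,fonttitle=\bfseries,boxrule=0.5pt,title={#1}}

\title{The Optimal Sample Complexity of Learning\\ Stochastic Chain-of-Thought}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case sample complexity of learning the distribution of
sampled Chain-of-Thought traces. Call a token a \emph{fork} if it is not the
teacher's most likely next token. For next-token classes of pseudo-dimension
$d$ and teachers that make at most $F$ forks per trace on average,
\[
 \Theta\!\left(\frac{d\log(2+F/\eps)+\log(1/\delta)}{\eps}\right)
\]
traces are necessary and sufficient for squared Hellinger error $\eps$ on whole
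traces. The length of a trace plays no role. At $F=0$ this is the length-free
rate for deterministic teachers. The learner outputs a single next-token model
and knows neither $F$ nor the environment. It needs no lower bound on token
probabilities, and it tolerates misspecification with a constant approximation
factor.

We also settle a question of Li (2026), who asked whether a single local rule
can be learned at the length-free rate of the Daniely--Shalev-Shwartz dimension.
It cannot. For DS dimension $d$ and length $T$, the optimal rate is
$\Theta((d\log T+\log(1/\delta))/\eps)$.
\end{abstract}

\section{Introduction}

A Chain-of-Thought trace is produced by calling one next-token rule many times.
When that rule is deterministic, long traces cost no extra samples:
\citet{Li2026} showed that predicting a whole trace is no harder than predicting
one token. Language models, however, sample their tokens. The same prompt leads
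to different traces, and a student trained on them is meant to reproduce their
distribution. Randomized teachers are among the extensions that \citet{Li2026}
leaves open.

Randomness changes the problem. One trace no longer rules out a wrong model, and
a long trace offers many places where a wrong model can fit the data by luck. On
the other hand, many tokens of a reasoning trace are nearly forced, and its
entropy is concentrated on a minority of ``forking'' positions
\citep{Wang2025}. We show that the price of sampling is set by how often the
teacher forks, however long the stretches in between.

\paragraph{Problem formulation.}
A next-token model $h$ assigns a distribution $h(\cdot\mid x)$ on tokens to each
state $x$. An environment supplies the first state, updates the state after each
token, and decides when to stop. It may simply append tokens to a prompt, or it
may be an unknown random process. Running $h$ gives a law $P_h$ on complete
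traces. The learner knows a class $\cH$, receives $n$ independent traces from a
law $P$, and is judged by the squared Hellinger distance $\Hel$ between trace
laws. For deterministic models with a deterministic state update, $\Hel$ is
twice the exact-trace error. We write $\Pdim(\cH)$ for the pseudo-dimension of
the functions $(x,a)\mapsto h(a\mid x)$. We write $\Fork(h)$ for the expected
number of tokens in a trace of $h$ that differ from its most likely token.
Section~\ref{sec:model} gives the formal definitions.

\paragraph{Existing routes and the optimal-rate question.}
For deterministic teachers, \citet{Joshi2025} gave a bound logarithmic in the
length $T$. \citet{HMM2026} removed $T$ at the price of the dual VC dimension.
\citet{Li2026} reached the optimal rate in terms of the DS dimension, and
\citet{ALM2026} subsequently gave a learner based on bagging.

For stochastic teachers, maximum likelihood has Hellinger risk
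$O(\log|\cH|/n)$ on finite classes \citep{FBM2024}, and a robust estimator
extends this to misspecified teachers \citep{Rohatgi2025}. The standard route to
infinite classes approximates every token probability finely enough that the
errors can be summed along a trace. This reintroduces $\log T$, even if the
teacher is deterministic. \citet{DMM2026} study a stochastic version of the
model of \citet{Joshi2025}. For linear softmax models, \citet{Chen2025} replace
the length by a variance parameter that discounts nearly deterministic tokens.
To our knowledge, no earlier bound for general classes of finite dimension
covers stochastic teachers and reduces to a length-free bound for deterministic
ones. See Table~\ref{tab:rates}.

\begin{plainbox}{Question}
How many sampled traces are needed to learn a stochastic teacher, and what takes
the place of the trace length in the answer?
\end{plainbox}

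\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Source & Trace error at constant confidence\\
\midrule
Deterministic teacher & \citet{Li2026} & $O(\DSdim(\cH)/n)$\\
Finite stochastic class & \citet{FBM2024} & $O(\log|\cH|/n)$\\
One Bernoulli token & \citet{BC2024} & $O\bigl(\frac dn\log(2+n/d)\bigr)$\\
Any class and length & \textbf{Theorem~\ref{thm:main}}
  & $O\bigl(\frac dn\log(2+nF/d)\bigr)$\\
Lower bound, any learner & \textbf{Theorem~\ref{thm:lower}}
  & $\Omega\bigl(\min\{1,\frac dn\log(2+nF/d)\}\bigr)$\\
\bottomrule
\end{tabular}
\caption{Rates when the teacher belongs to the class. Here $d$ is the
pseudo-dimension and $F$ is the expected number of forks per trace.}
\label{tab:rates}
\end{table}

\paragraph{Main result.}
The answer depends on $nF$, the expected number of forks in the training set.
Throughout, $c$ and $C$ denote positive universal constants that may change from
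line to line.

\begin{theorem}[Stochastic trace learning]\label{thm:main}
Let $\cH$ be a nonempty class of next-token models with $\Pdim(\cH)\le d$, where
$d\ge1$. There is a learner, depending only on $\cH$, with the following
property. Fix any environment in which $\cH$ halts, any law $P$ on finite
traces, and any $\delta\in(0,1)$. From $n$ independent traces drawn from $P$,
the learner outputs a next-token model $\widehat h$ such that, with probability
at least $1-\delta$,
\[
 \Hel(P,P_{\widehat h})\le C\inf_{q\in\cH}
 \left\{\Hel(P,P_q)+
 \frac{d\log\bigl(2+n\Fork(q)/d\bigr)+\log(1/\delta)}{n}\right\}.
\]
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $d,n\ge1$, $F\ge0$ and $0<\delta\le1/100$. There are a class $\cH$ over two
tokens with $\Pdim(\cH)\le d$, and a known environment in which $\Fork(h)\le F$
for all $h\in\cH$, such that the following holds. For every estimator
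$\widehat P$ based on $n$ traces there is a teacher $h\in\cH$ for which, with
probability greater than $\delta$,
\[
 \Hel(P_h,\widehat P)\ge c\min\left\{1,\
 \frac{d\log(2+nF/d)+\log(1/\delta)}{n}\right\}.
\]
\end{theorem}

Solving for $n$ gives the sample complexity in the abstract
(Corollary~\ref{cor:sample}). A teacher that forks at a constant fraction of its
$T$ positions can force a factor $\log T$, already at $d=1$. A teacher with
bounded $F$ can be learned at any length.

\paragraph{The key decomposition.}
Fix a reference model $q$. A competitor $h$ can differ from $q$ in two ways.
First, it can move an amount of probability comparable to the chance that $q$
forks. Such changes can fit noise, but their total weight along a trace is about
$\Fork(q)$. Second, it can place a \emph{spike}: much more probability off the
most likely token than $q$ does. Spikes can hide at any of the $T$ positions,
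and they are the source of the factor $\log T$ in covering arguments. But a
spike on a training trace tends to lower the competitor's score. We therefore
clip spikes out of the concentration argument, and later remove the unobserved
ones by a vote.

\paragraph{Proof overview.}
There are two independent steps. Section~\ref{sec:clip} shows that a tournament
between models is accurate \emph{on the states of its own training traces}. The
tournament is a variant of $\rho$-estimation \citep{BBS2017}. The new ingredient
is a clipped surrogate for its score. The surrogate has negative drift and
dominates the score plus a multiple of the loss. Its covering numbers depend on
the traces only through their forks.

The tournament winner need not generalize. Section~\ref{sec:bag} shows that the
coordinatewise median of the winners on all subsamples does: its total
leave-one-out loss is $O(d)$ plus a constant times the training loss. Voting
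over subsamples is bagging \citep{Breiman1996,Larsen2023}, which \citet{ALM2026}
applied to Chain-of-Thought learning. We claim no novelty for the deterministic
case of this step. The version needed here handles real-valued probabilities,
errors at all scales, and nonzero training loss.

\paragraph{Why DS dimension cannot be used.}
For deterministic classes, $\Pdim$ is the graph dimension. It equals the DS
dimension over two tokens, but it can be larger over large alphabets. The
learner of \citet{Li2026} achieves the DS rate by predicting whole label
sequences. That paper asks whether a learner that outputs one local rule can do
the same. The answer is no, and the exact loss is a factor $\log T$.

\begin{theorem}[Rule-valued learning]\label{thm:rule}
Let $d\ge1$, $T\ge2$, $0<\eps\le1/8$ and $0<\delta\le1/4$. Over classes of DS
dimension at most $d$, the worst-case sample complexity of learning a single
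local rule from fully labeled lists of length at most $T$, under all-or-nothing
loss, is
\[
 \Theta\!\left(\frac{d\log T+\log(1/\delta)}{\eps}\right).
\]
If lengths are unbounded, some class of DS dimension one admits no such learner.
\end{theorem}

\begin{plainbox}{Example 1: Sampled text Chain-of-Thought}
Let the state be the transcript, and let the environment draw a prompt, append
each token, and apply a stopping rule. Every distribution $p$ satisfies
\[
 1-\max_ap(a)\le-\log\max_ap(a)\le-\textstyle\sum_ap(a)\log p(a).
\]
Hence $\Fork(q)$ is at most the Shannon entropy $\mathrm{Ent}(q)$ of the
response given the prompt. A teacher $q\in\cH$ is therefore learned from
\[
 O\!\left(\frac{d\log(2+\mathrm{Ent}(q)/\eps)+\log(1/\delta)}{\eps}\right)
\]
responses. Length, vocabulary size and logit range enter only through $d$ and
the entropy.
\end{plainbox}

\begin{plainbox}{Example 2: Imitating an agent}
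Let the states contain tool outputs or observations with unknown random
dynamics. Suppose the demonstrator fails its task with probability $\beta$,
where failure is any event determined by the trace. By \eqref{eq:change} below,
the learned policy fails with probability at most
$2\beta+2\Hel(P,P_{\widehat h})$. The learner sees no rewards and never
interacts with the environment.
\end{plainbox}

\paragraph{Organization.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:reduction} defines
the learner and derives Theorem~\ref{thm:main} from the two steps above, which
are proved in Sections~\ref{sec:clip} and~\ref{sec:bag}.
Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and
Section~\ref{sec:rule} proves Theorem~\ref{thm:rule}. The appendices prove two
auxiliary martingale lemmas.

\section{Stochastic trace learning and preliminaries}\label{sec:model}

The state space $\cX$ and the token set $\cA$ are countable, so no measurability
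questions arise. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

\subsection{Stochastic autoregressive model}

\begin{definition}[Models, environments and traces]
A next-token model $h$ assigns a distribution $h(\cdot\mid x)$ on $\cA$ to each
$x\in\cX$. An environment assigns a distribution on $\cX\cup\{\halt\}$ to each
history $(x_1,a_1,\dots,x_t,a_t)$, $t\ge0$. Drawing states from the environment
and tokens $a_t\sim h(\cdot\mid x_t)$ in alternation produces a trace
$Y=(x_1,a_1,\dots,x_\tau,a_\tau)$. Its law is $P_h$, where nontermination counts
as one additional outcome. A class $\cH$ \emph{halts} if every $P_h$ with
$h\in\cH$ is supported on finite traces.
\end{definition}

\begin{definition}[Forks]
For a model $q$, fix a most likely token $a_q(x)$ at each state and put
$\pi_q(x)=1-q(a_q(x)\mid x)$. Position $t$ of a trace is a \emph{fork} if
$a_t\ne a_q(x_t)$. Define
\[
 \Fork(q)=\E_{P_q}\sum_{t\le\tau}\one[a_t\ne a_q(x_t)]
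         =\E_{P_q}\sum_{t\le\tau}\pi_q(x_t).
\]
\end{definition}

Write $\Hel(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Since
$P\le2Q+2(\sqrt P-\sqrt Q)^2$ pointwise,
\begin{equation}\label{eq:change}
 \E_Pg\le2\E_Qg+2\Hel(P,Q)\qquad\text{whenever }0\le g\le1.
\end{equation}

\begin{definition}[Path loss]
For a model $q$, a nonnegative function $f(a\mid x)$ that need not be
normalized, and a trace $Y$, put
\[
 D_q(f;Y)=\sum_{t\le\tau}\sum_{a\in\cA}
 \Bigl(\sqrt{f(a\mid x_t)}-\sqrt{q(a\mid x_t)}\Bigr)^2,
 \qquad \ell_q(f;Y)=\min\{1,D_q(f;Y)\}.
\]
\end{definition}

The next lemma is a standard estimate from the theory of Hellinger processes
\citep{JS2003}. Appendix~\ref{app:hellinger} includes a proof.

\begin{lemma}[Path loss controls trace distance]\label{lem:hellinger}
If $h,q$ are models and $P_q$ is supported on finite traces, then
$\Hel(P_h,P_q)\le14\,\E_{P_q}\ell_q(h;Y)$.
\end{lemma}

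\subsection{Pseudo-dimension and black boxes}

A class $\cF$ of real functions \emph{shatters} $z_1,\dots,z_r$ if, for some
thresholds $\theta_1,\dots,\theta_r$, the vectors
$(\one[f(z_j)\ge\theta_j])_{j\le r}$ with $f\in\cF$ exhaust $\{0,1\}^r$. Its
pseudo-dimension is the largest such $r$. We view a model as a function of the
\emph{coordinate} $z=(x,a)$.

\begin{theorem}[Covering bound {\citep{Haussler1995}}]\label{thm:haussler}
Let $\cF$ be a class of $[-1,1]$-valued functions of pseudo-dimension at most
$d$, where $d\ge1$. For every probability measure $\nu$ and every $\gamma>0$,
some subset of $\cF$ of size at most $(2+1/\gamma)^{Cd}$ is a $\gamma$-cover of
$\cF$ in $L_1(\nu)$.
\end{theorem}

Combined with Dudley's entropy integral \citep{Dudley1967}, this gives the
following standard bound. If $\mathcal V\subseteq\{0,1\}^k$ has VC dimension at
most $d$, the $b_i$ are real, and the $\epsilon_i$ are independent uniform signs,
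then
\begin{equation}\label{eq:rad}
 \E\max_{v\in\mathcal V}\sum_i\epsilon_ib_iv_i\le C\sqrt{d\sum\nolimits_ib_i^2}.
\end{equation}
The covering bound is applied here with $\nu(i)$ proportional to $b_i^2$.

\begin{lemma}[Monotone readouts]\label{lem:monotone}
For each index $j$ in some set, let $z_j$ be a coordinate and let
$\varphi_j:[0,1]\to\mathbb R$ be nondecreasing or nonincreasing. Then the
functions $j\mapsto\varphi_j(h(z_j))$, $h\in\cH$, have pseudo-dimension at most
$\Pdim(\cH)$.
\end{lemma}

\begin{proof}
Take a shattered set of indices and finitely many models witnessing it. On these
models, the condition $\varphi_j(h(z_j))\ge\theta_j$ is equivalent to a condition
$h(z_j)\ge\theta'_j$ or to its negation. So the new conditions also realize all
patterns. Two thresholds on one coordinate realize at most three patterns.
Hence the $z_j$ are distinct, and $\cH$ shatters them.
\end{proof}

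\section{The learner and the main reduction}\label{sec:reduction}

\subsection{Tournaments and medians}

For models $h,q$ define, with the convention $0/0=0$,
\[
 s_{h,q}(x,a)=\frac{h(a\mid x)-q(a\mid x)}{h(a\mid x)+q(a\mid x)},\qquad
 \Phi(h,q;Y)=\tanh\Bigl(\frac1{32}\sum_{t\le\tau}s_{h,q}(x_t,a_t)\Bigr).
\]
The score $\Phi$ lies in $[-1,1]$ and satisfies $\Phi(h,q;Y)=-\Phi(q,h;Y)$.

For a sample $S=(Y_1,\dots,Y_k)$, let $\Fit(S)\in\cH$ minimize
\[
 \Upsilon_S(h)=\sup_{h'\in\cH}\sum_{i\le k}\Phi(h',h;Y_i)
\]
to within an additive $1$. We fix this choice so that it depends only on the
multiset of traces. For $I\subseteq[k]$ write $S_I=(Y_i)_{i\in I}$, and put
\[
 \Bag(S)(a\mid x)=\operatorname*{median}_{I\subseteq[k]}\ \Fit(S_I)(a\mid x).
\]
Medians are lower medians. Thus at least half of the values are at least the
median, and at least half are at most the median. A median of nonnegative
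numbers is at most twice their mean, so all sums over tokens below are finite.

\begin{definition}[The learner]\label{def:learner}
Given $Y_1,\dots,Y_n$, proceed as follows.
\begin{enumerate}[itemsep=0pt]
\item For each integer $k$ with $n/2<k\le n$, form $f_k=\Bag(Y_1,\dots,Y_{k-1})$.
\item Let $f$ be the coordinatewise median of these functions.
\item Output $\widehat h(a\mid x)=f(a\mid x)/\sum_bf(b\mid x)$. Where the
denominator vanishes, use any fixed distribution.
\end{enumerate}
\end{definition}

\subsection{From training loss to the main theorem}

For a reference model $q\in\cH$ and a sample $S$ of size $k$, define the
in-sample and leave-one-out losses
\[
 \In_q(S)=\sum_{i\le k}\ell_q(\Fit(S);Y_i),\qquad
 \Loo_q(S)=\sum_{i\le k}\ell_q\bigl(\Bag(S_{[k]\setminus\{i\}});Y_i\bigr).
\]
Also put
\[
 \Gamma_q=n\Hel(P,P_q)+d\log\bigl(2+n\Fork(q)/d\bigr).
\]

\begin{theorem}[In-sample bound]\label{thm:in}
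In the setting of Theorem~\ref{thm:main}, if $q\in\cH$, $m\le n$ and
$S\sim P^m$, then $\E\exp(c\In_q(S))\le\exp(C\Gamma_q)$.
\end{theorem}

\begin{theorem}[Median bagging]\label{thm:bag}
If $\Pdim(\cH)\le d$, then for every $q\in\cH$ and every sample $S$ of $k$ finite
traces,
\[
 \Loo_q(S)\le Cd+8\,\E_I\In_q(S_I),
\]
where $I$ is a uniformly random subset of $[k]$.
\end{theorem}

Two further facts turn these bounds into a high-probability guarantee. The first
is the forward and backward martingale argument of \citet{ACSZ2023}.
Appendix~\ref{app:martingale} proves it in the data-dependent form needed here.

\begin{lemma}[Leave-one-out to risk]\label{lem:martingale}
With probability at least $1-2\delta/3$,
\[
 \sum_{n/2<k\le n}\E_{Y\sim P}\,\ell_q(f_k;Y)
 \le4\sum_{n/2<k\le n}\frac{\Loo_q(Y_1,\dots,Y_k)}{k}+4\log\frac3\delta .
\]
\end{lemma}

\begin{lemma}[Medians and normalization]\label{lem:median}
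Let $f$ be the coordinatewise median of nonnegative functions $g_1,\dots,g_m$,
each summable over tokens. Let $\widehat h$ be its normalization, as in
Definition~\ref{def:learner}. Then for every trace $Y$,
\[
 \ell_q(\widehat h;Y)\le4\ell_q(f;Y)\le\frac{16}m\sum_{j\le m}\ell_q(g_j;Y).
\]
\end{lemma}

\begin{proof}
At each state, $\sqrt{\widehat h}$ is a nearest unit vector to $\sqrt f$, and
$\sqrt q$ is a unit vector. Hence
$\|\sqrt{\widehat h}-\sqrt q\|_2\le2\|\sqrt f-\sqrt q\|_2$, which gives the first
inequality.

The second is trivial if the average of the $\ell_q(g_j;Y)$ is at least $1/4$.
Otherwise $J=\{j:D_q(g_j;Y)<1\}$ omits fewer than $m/4$ indices. At each
coordinate, at least $m/2$ indices satisfy
$|\sqrt{g_j}-\sqrt q|\ge|\sqrt f-\sqrt q|$, and at least $m/4$ of them lie in
$J$. Summing over positions and tokens gives
$D_q(f;Y)\le\frac4m\sum_{j\in J}D_q(g_j;Y)$. For $j\in J$ we have
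$D_q(g_j;Y)=\ell_q(g_j;Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that the infimum is finite. Fix $q\in\cH$ attaining it within a
factor $2$, and let $S=(Y_1,\dots,Y_n)$. Put
\[
 A=\sum_{n/2<k\le n}\frac1k\,\E_{I\subseteq[k]}\In_q(S_I).
\]
The weights $1/k$ sum to at most $1$, and $S_I$ is an i.i.d.\ sample for each
fixed $I$. Jensen's inequality and Theorem~\ref{thm:in} give
$\E e^{cA}\le e^{C\Gamma_q}$. So $A\le C(\Gamma_q+\log(3/\delta))$ with
probability at least $1-\delta/3$.

Combine this with Theorem~\ref{thm:bag} and Lemmas~\ref{lem:martingale}
and~\ref{lem:median}, and use $\Gamma_q\ge d\log2$. With probability at least
$1-\delta$,
\[
 \E_{Y\sim P}\,\ell_q(\widehat h;Y)\le C\,\frac{\Gamma_q+\log(1/\delta)}n .
\]
By Lemma~\ref{lem:hellinger} and \eqref{eq:change},
\[
 \Hel(P_{\widehat h},P_q)\le28\,\E_{Y\sim P}\,\ell_q(\widehat h;Y)+28\,\Hel(P,P_q).
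\]
The bound $\Hel(P,P_{\widehat h})\le2\Hel(P,P_q)+2\Hel(P_q,P_{\widehat h})$
finishes the proof.
\end{proof}

\begin{corollary}[Optimal sample complexity]\label{cor:sample}
Let $0<\eps\le c$ and $0<\delta\le1/100$. Consider classes of pseudo-dimension at
most $d$ and teachers $q\in\cH$ with $\Fork(q)\le F$. The worst-case number of
traces needed for $\Hel\le\eps$ with probability $1-\delta$ is
$\Theta\bigl((d\log(2+F/\eps)+\log(1/\delta))/\eps\bigr)$.
\end{corollary}

\begin{proof}
The function $\psi(n)=\frac dn\log(2+nF/d)$ is decreasing. Put
$L=\log(2+F/\eps)$ and $n=\kappa dL/\eps$, so that
$\psi(n)/\eps=\log(2+\kappa LF/\eps)/(\kappa L)$. For $\kappa\ge2$ the numerator
is at most $\log\kappa+2L$. For $\kappa\le1$ it is at least
$\max\{\log2,\,L-\log(2/\kappa)\}$. So, uniformly in $F$ and $\eps$, the ratio
tends to $0$ as $\kappa\to\infty$ and to $\infty$ as $\kappa\to0$. Now apply
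Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

\section{Forks control the in-sample loss}\label{sec:clip}

This section proves Theorem~\ref{thm:in}. Fix $q\in\cH$ with
$F=\Fork(q)<\infty$. The \emph{fork mass} of a trace is
\[
 M(Y)=\sum_{t\le\tau}\bigl(\one[a_t\ne a_q(x_t)]+\pi_q(x_t)\bigr),
 \qquad\text{so that}\qquad \E_{P_q}M=2F.
\]

\subsection{Clipping at one state}

Fix $h\in\cH$ and a state $x$. Abbreviate $\pi=\pi_q(x)$, $a^*=a_q(x)$ and
$s(a)=s_{h,q}(x,a)$. Define the spike, the clipped score and the drift by
\[
 w=\max\{0,\,-s(a^*)-4\pi\},\qquad
 \widetilde s(a)=s(a)+w,\qquad
 v=-\sum_aq(a\mid x)\,\widetilde s(a).
\]

\begin{lemma}[One-state bounds]\label{lem:state}
We have $0\le w\le1$ and $|\widetilde s|\le2$. Moreover,
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item $|\widetilde s(a^*)|\le4\pi$;
\item $\sum_aq(a\mid x)\,\widetilde s(a)^2\le8v$, and in particular $v\ge0$;
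\item $\sum_a(\sqrt{h(a\mid x)}-\sqrt{q(a\mid x)})^2\le20(v+w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit $x$ from the notation. The bounds on $w$ and $\widetilde s$ follow from
$|s|\le1$. Since $h(a^*)\le1$ and $q(a^*)=1-\pi$, we have
$s(a^*)\le\pi/(2-\pi)\le\pi$. Also $\widetilde s(a^*)=\max\{s(a^*),-4\pi\}$.
This proves (i).

Suppose that $w=0$. Let $\Delta=\sum_a(h(a)-q(a))^2/(h(a)+q(a))$. Substituting
$q=\frac12(h+q)-\frac12(h-q)$ gives $\sum_aq(a)s(a)=-\Delta/2$, so $v=\Delta/2$.
Both $\sum_aq(a)s(a)^2$ and $\sum_a(\sqrt{h(a)}-\sqrt{q(a)})^2$ are at most
$\Delta$, term by term. This proves (ii) and (iii) in this case.

Suppose that $w>0$. Then $\pi<1/4$ and $\widetilde s(a^*)=-4\pi$. Hence
\[
 v\ge4\pi(1-\pi)-2\pi\ge\pi,\qquad
 \sum_aq(a)\widetilde s(a)^2\le16\pi^2+4\pi\le8\pi\le8v .
\]
For (iii), use $0\le q(a^*)-h(a^*)\le2|s(a^*)|=2(w+4\pi)$ to get
\[
 \sum_a\bigl(\sqrt{h(a)}-\sqrt{q(a)}\bigr)^2\le2\sum_a(q(a)-h(a))_+
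 \le4(w+4\pi)+2\pi\le4w+18v.\qedhere
\]
\end{proof}

\subsection{A surrogate for the trace score}

Along a trace, define
\[
 Z=\sum_t\widetilde s(x_t,a_t),\qquad V=\sum_tv(x_t),\qquad W=\sum_tw(x_t).
\]
Then $\Phi:=\Phi(h,q;Y)=\tanh((Z-W)/32)$. Put
\[
 \widetilde\Phi=\tanh(Z/32),\qquad
 K=\widetilde\Phi^2+\min\{1,V\},\qquad
 G_h(Y)=\widetilde\Phi+K/512 .
\]
Note that $|G_h|\le2$, and that $G_h$ is a function of $(Z,V)$ alone.

\begin{proposition}[Clipped surrogate]\label{prop:surrogate}
Let $c_0=2^{-16}$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item For every $h\in\cH$ and every finite trace,
$\Phi(h,q;Y)+c_0\,\ell_q(h;Y)\le G_h(Y)$.
\item For every $h\in\cH$, $\E_{P_q}G_h\le-\frac1{512}\E_{P_q}G_h^2$.
\item Let $Y_1,\dots,Y_r$ have total fork mass $\Lambda$. Then there is
$\cH'\subseteq\cH$ of size at most $(2+\Lambda/d)^{Cd}$ such that every
$h\in\cH$ has some $h'\in\cH'$ with $\sum_i|G_h(Y_i)-G_{h'}(Y_i)|\le d$.
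\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $W\ge0$, we have $\widetilde\Phi\ge\Phi$. If $|\widetilde\Phi|\le1/2$,
then the derivative $1-\tanh^2$ is at least $1/2$ on $[(Z-1)/32,\,Z/32]$. In
that case $\widetilde\Phi-\Phi\ge\min\{1,W\}/64$. Otherwise
$4\widetilde\Phi^2\ge1$. So in all cases
\[
 \min\{1,W\}\le64(\widetilde\Phi-\Phi)+4\widetilde\Phi^2 .
\]
By Lemma~\ref{lem:state}(iii),
\[
 \ell_q(h;Y)\le20\min\{1,V\}+20\min\{1,W\}\le1280(\widetilde\Phi-\Phi)+80K .
\]
The claim follows because $1280c_0\le1$ and $80c_0\le1/512$.

(ii) Use $e^u\le1+u+u^2$ for $|u|\le1$, together with Lemma~\ref{lem:state}(ii).
At every state,
\[
 \sum_aq(a\mid x)\,e^{\widetilde s(x,a)/16}\le1-\frac v{16}+\frac{8v}{256}
 \le e^{-v/32}.
\]
Thus the partial products of $\exp(\widetilde s(x_t,a_t)/16+v(x_t)/32)$ form a
nonnegative supermartingale under $P_q$. Put $L=e^{Z/16}$. Fatou's lemma gives
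$\E_{P_q}[Le^{V/32}]\le1$, and hence $\E_{P_q}[L-1]\le-\E_{P_q}[LV]/32$. Next,
\[
 \widetilde\Phi=\frac{L-1}{L+1}=\frac{L-1}2-\frac{L+1}2\,\widetilde\Phi^2
 \le\frac{L-1}2-\frac{\widetilde\Phi^2}2 .
\]
Therefore
$\E_{P_q}\widetilde\Phi\le-\E_{P_q}[LV/64+\widetilde\Phi^2/2]$.

If $L<1/2$, then $\widetilde\Phi^2>1/9$. So in all cases
$\min\{1,V\}\le2LV+9\widetilde\Phi^2$, and
$K\le128(LV/64+\widetilde\Phi^2/2)$. It follows that
\[
 \E_{P_q}G_h\le\Bigl(-\frac1{128}+\frac1{512}\Bigr)\E_{P_q}K
 =-\frac3{512}\,\E_{P_q}K.
\]
Finally $G_h^2\le2\widetilde\Phi^2+2(K/512)^2\le3K$, since $K\le2$.

(iii) At each state $x$ on the given traces, consider the following functions
of $h$:
\[
 s_{h,q}(x,a)\ \text{ for }a\ne a_q(x),\qquad w(x),\qquad
 u(x)=\frac{\widetilde s(x,a_q(x))}{4\pi_q(x)} .
\]
We set $u(x)=0$ if $\pi_q(x)=0$. By Lemma~\ref{lem:state}, all of them take
values in $[-1,1]$. Each is a monotone function of a single coordinate of $h$.
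By Lemma~\ref{lem:monotone}, they form a class of pseudo-dimension at most $d$.

Both $Z$ and $V$ are linear in these functions, with coefficients that do not
depend on $h$. A position that is not a fork contributes $4\pi_q(x)u(x)$ to $Z$.
A fork with token $a$ contributes $s_{h,q}(x,a)+w(x)$. Every position contributes
\[
 4\pi_q(x)\bigl(1-\pi_q(x)\bigr)u(x)
 +\sum_{a\ne a_q(x)}q(a\mid x)\,s_{h,q}(x,a)+\pi_q(x)w(x)
\]
to $-V$. Over all the traces, the absolute values of the coefficients sum to at
most $10\Lambda$.

If they all vanish, one model suffices. Otherwise normalize them to a
probability measure and apply Theorem~\ref{thm:haussler} with
$\gamma=d/(10\Lambda)$. This gives a set of the claimed size that approximates
the values $Z(Y_i)$ and $V(Y_i)$ with total absolute error at most $d$. As a
function of $(Z,V)$, the surrogate is $1$-Lipschitz in each argument, so the
same set works for it.
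\end{proof}

\subsection{From the surrogate to the in-sample bound}

\begin{lemma}[Uniform deviation]\label{lem:uniform}
Let $m\le n$, let $Y_1,\dots,Y_m$ be independent draws from $P$, and put
$\Xi=\sup_{h\in\cH}\sum_iG_h(Y_i)$. Then $\E e^{\theta\Xi}\le e^{C\Gamma_q}$ for a
universal $\theta>0$.
\end{lemma}

\begin{proof}
Write $\eta=\Hel(P,P_q)$.

\emph{Change of measure.} Fix $h$, and put $\Sigma=\E_PG_h^2+\E_{P_q}G_h^2$. By
Cauchy--Schwarz, $|\E_PG_h-\E_{P_q}G_h|\le\sqrt{2\eta\Sigma}$. Applying
\eqref{eq:change} to $G_h^2/4$ gives $\Sigma\le3\E_{P_q}G_h^2+8\eta$. By
Proposition~\ref{prop:surrogate}(ii),
\[
 \E_PG_h\le-\frac{\Sigma-8\eta}{1536}+\sqrt{2\eta\Sigma}
 \le-\frac\Sigma{3072}+C\eta .
\]
With $c_1=1/3072$, this says that $\E_P[G_h+c_1G_h^2]\le C\eta$ for every $h$.

\emph{Symmetrization.} Let $Y'_1,\dots,Y'_m$ be an independent sample from $P$,
and put
\[
 \Psi_h=\sum_i\bigl[G_h(Y_i)-G_h(Y'_i)-c_1G_h(Y'_i)^2\bigr].
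\]
Take $\theta=c_1/8$. The previous step and Jensen's inequality give
\begin{equation}\label{eq:ghost}
 \E e^{\theta\Xi}\le e^{Cn\eta}\,\E\sup_he^{\theta\Psi_h}.
\end{equation}
Swapping $Y_i$ with $Y'_i$, independently for each $i$ and with probability
$1/2$, preserves the joint law. Fix $h$ and a pair with surrogate values
$\alpha,\beta\in[-2,2]$. Averaged over its swap, this pair contributes to
$e^{\theta\Psi_h}$ the factor
\[
 e^{-\theta c_1(\alpha^2+\beta^2)/2}
 \cosh\Bigl(\theta(\alpha-\beta)\bigl(1+\tfrac{c_1}2(\alpha+\beta)\bigr)\Bigr)
 \le e^{(4\theta^2-\theta c_1/2)(\alpha^2+\beta^2)}=1 .
\]
So, given the unordered pairs, each $e^{\theta\Psi_h}$ has mean at most $1$.

\emph{Covering.} Under $P$ the fork mass may have heavy tails, so we truncate it.
Put $B=1+nF/d$, and let $X$ be the sum of $\min\{1,M/B\}$ over all $2m$ traces.
At most $X$ traces have $M>B$. The others have total fork mass at most $BX$.
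Apply Proposition~\ref{prop:surrogate}(iii) to those others. The resulting set
$\cH'$ can be chosen as a function of the unordered pairs, and
\[
 |\cH'|\le(2+BX/d)^{Cd}\le(2B)^{Cd}e^{CX}.
\]
On each omitted trace, two surrogates differ by at most $4$. Hence
$\sup_{h\in\cH}\Psi_h\le\max_{h\in\cH'}\Psi_h+2(d+4X)$. Bounding the maximum of
the exponentials by their sum gives
\[
 \E\sup_he^{\theta\Psi_h}\le(2B)^{Cd}\,\E e^{CX}.
\]
The variable $X$ is a sum of independent terms in $[0,1]$, so
$\E e^{CX}\le\exp(e^C\,\E X)$. By \eqref{eq:change},
\[
 \E X\le2n(4F/B+2\eta)\le8d+4n\eta .
\]
Substituting into \eqref{eq:ghost} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:in}]
There is nothing to prove if $\Fork(q)=\infty$. Otherwise let $h=\Fit(S)$. By
Proposition~\ref{prop:surrogate}(i), $\Upsilon_S(q)\le\Xi$. Antisymmetry and the
choice of $h$ give
\[
 -\sum_i\Phi(h,q;Y_i)=\sum_i\Phi(q,h;Y_i)\le\Upsilon_S(h)
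 \le\Upsilon_S(q)+1\le\Xi+1 .
\]
Proposition~\ref{prop:surrogate}(i) also gives
$\sum_i\Phi(h,q;Y_i)+c_0\In_q(S)\le\Xi$. Adding the two inequalities yields
$c_0\In_q(S)\le2\Xi+1$. Now apply Lemma~\ref{lem:uniform}.
\end{proof}

\section{Median bagging does not depend on length}\label{sec:bag}

Suppose that the median errs on a held-out trace. Then at each erroneous
coordinate, half of the fits that omit this trace err at least as much. Fits
that include the trace are accurate on it, up to the in-sample loss. So one
random coordinate from each trace is enough to correlate the fit with the random
subsample. The pseudo-dimension limits this correlation.

\begin{proof}[Proof of Theorem~\ref{thm:bag}]
Write $h_I=\Fit(S_I)$ and $g_i=\Bag(S_{[k]\setminus\{i\}})$. Thus $g_i$ is the
coordinatewise median of the $h_I$ with $i\notin I$. Put $D_i=D_q(g_i;Y_i)<\infty$
and $b_i=\min\{1,D_i\}$, so that $\Loo_q(S)=\sum_ib_i$. Indices with $D_i=0$ are
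omitted from the sums below.

\emph{One test for each coordinate.} Let $\nu_i$ be the distribution that picks
a position $t$ of $Y_i$ and a token $a$ with probability
\[
 \frac{\bigl(\sqrt{g_i(a\mid x_t)}-\sqrt{q(a\mid x_t)}\bigr)^2}{D_i},
\]
and returns the coordinate $z=(x_t,a)$. For $z$ in its support, define
\[
 \chi_{i,z}(h)=
 \begin{cases}
 \one[h(z)\ge g_i(z)]&\text{if }g_i(z)>q(z),\\
 \one[h(z)\le g_i(z)]&\text{if }g_i(z)<q(z),
 \end{cases}
 \qquad \chi_i(h)=\E_{z\sim\nu_i}\,\chi_{i,z}(h).
\]
By the median property,
\begin{equation}\label{eq:out}
 \E[\chi_i(h_I)\mid i\notin I]\ge1/2 .
\end{equation}
If $\chi_{i,z}(h)=1$, then
$|\sqrt{h(z)}-\sqrt{q(z)}|\ge|\sqrt{g_i(z)}-\sqrt{q(z)}|$. Therefore
$D_i\chi_i(h)\le D_q(h;Y_i)$. Since also $b_i\chi_i(h)\le1$,
\begin{equation}\label{eq:inn}
 b_i\chi_i(h)\le\ell_q(h;Y_i)\qquad\text{for all }h\in\cH .
\end{equation}

\emph{Correlation with the subsample.} Let $\epsilon_i=1$ if $i\notin I$, and
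$\epsilon_i=-1$ otherwise. These are independent uniform signs. By
\eqref{eq:out} and \eqref{eq:inn},
\[
 \E\sum_i\epsilon_ib_i\chi_i(h_I)\ge\frac14\sum_ib_i-\E_I\In_q(S_I).
\]
For an upper bound, draw $z_i\sim\nu_i$ independently of $I$. The left side
equals $\E\sum_i\epsilon_ib_i\chi_{i,z_i}(h_I)$. For fixed $(z_i)$, the vectors
$(\chi_{i,z_i}(h))_i$ with $h\in\cH$ have VC dimension at most $d$, by
Lemma~\ref{lem:monotone}. Using \eqref{eq:rad} and $b_i\le1$, we obtain
\[
 \frac14\sum_ib_i-\E_I\In_q(S_I)\le C\sqrt{d\sum\nolimits_ib_i}
 \le\frac18\sum_ib_i+2C^2d .
\]
Rearranging proves the theorem.
\end{proof}

\section{The dependence on forks is necessary}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to give two constructions and use the one with the larger bound.

\emph{Deterministic teachers.} Take one-token traces and a deterministic binary
class of VC dimension $d$. There are no forks, and $\Hel(P_h,P_{h'})$ is twice
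the probability that $h$ and $h'$ disagree. Replacing $\widehat P$ by the nearest
$P_{h'}$ increases its squared Hellinger error by at most a factor $4$. The
classical realizable lower bounds \citep{BEHW1989,EHKV1989} hold for a finite
class and a known distribution of states. They give error at least
$c\min\{1,(d+\log(1/\delta))/n\}$ with probability greater than $\delta$. This
proves the theorem if $nF/d<2$.

\emph{Hidden forced tokens.} Now suppose that $nF/d\ge2$. Put
\[
 \rho=\min\{1,F\},\qquad T=\lceil F\rceil,\qquad N=n\rho T\ge nF .
\]
Let $L$ be the least integer with $L\ge2^{16}$ and $L\log L\ge16N/d$. Then
$L\le CN/(d\log(N/d))$. The states are $[d]\times[L]$. For $\sigma\in[L]^d$, the
model $h_\sigma$ emits $1$ at each state $(j,\sigma_j)$ and a fair bit at every
other state. Two coordinates with the same $j$ take at most three joint values,
so the pseudo-dimension is at most $d$.

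With probability $1-\rho$ the environment halts at once. Otherwise it presents
$T$ independent uniform states. Hence $\Fork(h_\sigma)\le\rho T/2\le F$. Write
$P_\sigma=P_{h_\sigma}$.

Suppose that $\sigma$ and $\sigma'$ differ in at least $d/2$ entries. At a
uniform state, with probability at least $1/L$, one model is forced and the
other is fair. The Hellinger affinity at such a state is $2^{-1/2}<3/4$.
Therefore
\begin{equation}\label{eq:sep}
 \Hel(P_\sigma,P_{\sigma'})\ge2\rho\bigl(1-e^{-T/(4L)}\bigr)
 \ge c\rho\min\{1,T/L\}=c\min\Bigl\{1,\frac N{nL}\Bigr\}.
\end{equation}
The equality holds because $\rho=1$ or $T=1$. By the bound on $L$, the right side
is at least $c\min\{1,\frac dn\log(2+nF/d)\}$.

Draw $\sigma$ uniformly, and let $P_0$ be the trace law when all bits are fair.
The mutual information $\mathcal I$ between $\sigma$ and the sample satisfies
\[
 \mathcal I\le n\max_\sigma\mathrm{KL}(P_\sigma\|P_0)=\frac{N\log2}L
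 \le\frac d{16}\log L .
\]
A fixed vector agrees with $\sigma$ in at least $d/2$ entries with probability at
most $2^dL^{-d/2}\le L^{-d/4}$. By Fano's inequality, any estimate
$\widehat\sigma$ does so with probability at most
\[
 \frac{\mathcal I+\log2}{(d/4)\log L}\le\frac12 .
\]
Choose $\widehat\sigma$ so that $P_{\widehat\sigma}$ is nearest to $\widehat P$.
Then $\Hel(P_\sigma,P_{\widehat\sigma})\le4\Hel(P_\sigma,\widehat P)$. By
\eqref{eq:sep}, the error of $\widehat P$ is at least
$c\min\{1,\frac dn\log(2+nF/d)\}$ with probability at least $1/2$. The same then
holds for some fixed $\sigma$.
\end{proof}

\section{Rule-valued full-label learning}\label{sec:rule}

We now turn to the question of \citet[Section~7]{Li2026}. Let
$\cG\subseteq\cY^{\cU}$ be a deterministic class. An example is a list
$U=(u_1,\dots,u_r)$ with $1\le r\le T$, drawn from an arbitrary distribution,
together with the labels $g(u_1),\dots,g(u_r)$ of a target $g\in\cG$. A
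\emph{rule-valued} learner outputs any function $\widehat g:\cU\to\cY$. Its error
is the probability that a fresh list contains some $u$ with
$\widehat g(u)\ne g(u)$.

A \emph{pseudo-cube} on a finite set of instances is a finite nonempty set of
label patterns with the following property: for each pattern and each instance,
another pattern differs from it at exactly that instance. The DS dimension is
the largest number of instances on which $\cG$ realizes a pseudo-cube
\citep{DS2014}. The restriction of a pseudo-cube to a subset of its instances is
again a pseudo-cube.

Theorem~\ref{thm:main} gives a positive result in terms of the graph dimension
$d_G$, which is the pseudo-dimension of the models $\one[a=g(u)]$. Let the
environment present the list, and let $\widehat g$ choose a most likely token of
$\widehat h$. If $\widehat g$ errs on a list, then $\widehat h$ gives the correct
labels probability at most $1/2$. So the error of $\widehat g$ is at most
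$\Hel(P_g,P_{\widehat h})/(2-\sqrt2)$. There are no forks, and therefore
$O((d_G+\log(1/\delta))/\eps)$ lists suffice. We show that the DS dimension
cannot replace $d_G$.

\subsection{A class of DS dimension one}

Fix $k\ge2$. An \emph{array} $z$ assigns a value $z_{ij}\in\{0,1,2\}$ to each
ordered pair of distinct $i,j\in[k]$, subject to
\[
 z_{ij}\ne z_{ji}.
\]
Its $i$-th row is $z_i=(z_{ij})_{j\ne i}$. An instance is a pair
$u=(i,\{\alpha,\beta\})$, where $\alpha,\beta\in\{0,1,2\}^{[k]\setminus\{i\}}$
differ in every entry. Each array defines a concept
\[
 g_z(i,\{\alpha,\beta\})=
 \begin{cases}
 z_i&\text{if }z_i\in\{\alpha,\beta\},\\
 \mathrm{name}(z)&\text{otherwise},
 \end{cases}
\]
where $\mathrm{name}(z)$ is a label used by no other concept. Private labels are
a standard device in multiclass learning \citep{DS2014,Pabbaraju2024}. Call this
class $\cG_k$.

\begin{lemma}\label{lem:dsone}
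$\DSdim(\cG_k)=1$.
\end{lemma}

\begin{proof}
The class has more than one concept, so its dimension is at least $1$. Suppose
that it realizes a pseudo-cube on $(i,\{\alpha,\beta\})$ and
$(j,\{\alpha',\beta'\})$. A name at one instance determines the label at the
other, so no pattern of the pseudo-cube contains a name. Each instance then has
only two available labels. Hence the pseudo-cube is all of
$\{\alpha,\beta\}\times\{\alpha',\beta'\}$.

If $i=j$, the two labels in every pattern are equal, which is a contradiction.
If $i\ne j$, then $\{\alpha_j,\beta_j\}$ and $\{\alpha'_i,\beta'_i\}$ are
two-element subsets of $\{0,1,2\}$, so they intersect. One of the four patterns
then requires $z_{ij}=z_{ji}$, which is again a contradiction.
\end{proof}

Let $U_i(z)$ list all instances $(i,\{\alpha,\beta\})$ with
$z_i\in\{\alpha,\beta\}$, in a fixed order. It has length $2^{k-1}$. The list and
its labels under $g_z$ depend only on the row $z_i$.

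Let $z^{(i)}$ be obtained from $z$ by replacing each entry $z_{ij}$ of row $i$
with the unique value outside $\{z_{ij},z_{ji}\}$. This is an involution on
arrays.

\begin{lemma}[Conflicting neighbors]\label{lem:conflict}
For $j\ne i$, the labeled lists $U_j(z)$ and $U_j(z^{(i)})$ coincide. No rule
agrees both with $g_z$ on $U_i(z)$ and with $g_{z^{(i)}}$ on $U_i(z^{(i)})$.
\end{lemma}

\begin{proof}
Only row $i$ changes, and it changes in every entry. So the instance
$(i,\{z_i,z^{(i)}_i\})$ lies in both $i$-th lists, and the two concepts label it
differently.
\end{proof}

\subsection{The optimal rule-valued rate}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
\emph{Lower bound.} Put $k=\lfloor\log_2T\rfloor+1$. Take $d$ disjoint copies of
the domain of $\cG_k$, and one dummy instance with a fixed label. A concept
chooses one array for each copy. A pseudo-cube cannot use the dummy. By
Lemma~\ref{lem:dsone}, it uses at most one instance from each copy. So the DS
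dimension is at most $d$.

Draw the $d$ arrays independently and uniformly, and put $\rho=8\eps$. Give mass
$\rho/(dk)$ to each of the $dk$ lists $U_i(z)$, and mass $1-\rho$ to the dummy
list. The \emph{type} of a list is its copy together with its index $i$. The
types in the sample are independent of the target. If $n\le dk/(4\rho)$, each
type is absent from the sample with probability at least $3/4$.

Suppose that a type is absent. By Lemma~\ref{lem:conflict}, applying its
involution to the target leaves the sample unchanged. Moreover, the learner errs
on that type for at least one of the two targets. So the error $e\in[0,\rho]$ on
non-dummy lists has $\E e\ge3\rho/8$, and
\[
 \Pr[e>\eps]\ge\frac{3/8-1/8}{7/8}>\frac14 .
\]
Thus $n=\Omega(d\log T/\eps)$ is necessary.

For the confidence term, give mass $2\eps$ to a single type and the rest to the
dummy. The same argument shows that the failure probability is at least
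$\frac12(1-2\eps)^n\ge\frac12e^{-4\eps n}$. Since $\delta\le1/4$, this forces
$n\ge\log(1/\delta)/(8\eps)$.

\emph{Unbounded length.} Place the classes $\cG_k$, $k\ge2$, on disjoint domains.
Extend each concept by its own name outside its domain, and take the union of
the classes. On two instances from different domains, every concept outputs a
name at least once. So the proof of Lemma~\ref{lem:dsone} shows that the union
has DS dimension one. The first lower bound, with $d=1$ and $\rho=1$, needs no
dummy. It shows that more than $k/4$ lists are necessary at $\eps=1/8$ and
$\delta=1/4$, for every $k$.

\emph{Upper bound.} We use multiplicative weights over the positions of each
list, as in robust learning with finitely many perturbations \citep{FMS2015}.
By \citet{Pabbaraju2026}, there is a learner for single instances that has error
at most $\eps/10$, with probability at least $1-\beta$, from
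$m=O((d+\log(1/\beta))/\eps)$ examples. Put $R=\lceil8\log T\rceil$ and
$\log(1/\beta)=10(1+\log(1/\delta)/R)$.

We construct rules $g_1,\dots,g_R$ in turn. For a labeled list $U$, let $E_r(t)$
be the number of rules among $g_1,\dots,g_r$ that err at position $t$. In round
$r$, draw $m$ fresh lists. From each, select one position with probability
proportional to $2^{E_{r-1}(t)}$, and train $g_r$ on the selected examples. Let
$e_r(U)$ be the error of $g_r$ on $U$ under these weights. Call the round
\emph{good} if $\E_Ue_r(U)\le\eps/10$. Given the past, each round is good with
probability at least $1-\beta$. So the probability of at least $R/10$ bad rounds
is at most $2^R\beta^{R/10}\le\delta$. Assume that there are fewer.

Output the plurality vote of $g_1,\dots,g_R$. If it errs at some position of
$U$, then
\[
 2^{R/2}\le\sum_t2^{E_R(t)}=|U|\prod_r\bigl(1+e_r(U)\bigr)
 \le T\exp\Bigl(\sum_re_r(U)\Bigr).
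\]
Hence $\sum_re_r(U)\ge R/5$, and the good rounds contribute at least $R/10$. By
Markov's inequality, this event has probability at most $\eps$ over $U$. The
number of lists used is $Rm=O((d\log T+\log(1/\delta))/\eps)$.
\end{proof}

The lower bound also holds if the learner may use a different rule at each
position. To see this, present each list in uniformly random order. The
conflicting instance then has a uniform position under both targets, so the two
error probabilities still sum to at least one.

The class $\cG_k$ uses $2^{O(k^2)}$ labels. So the answer to Li's question is
negative for finite alphabets as well. With $Q$ labels, for $Q$ sufficiently
large, $\Omega(d\min\{\log T,\sqrt{\log Q}\}/\eps)$ lists can be necessary.

\section{Discussion}

\paragraph{Length versus randomness.}
Estimating a class of pseudo-dimension $d$ from $N$ independent noisy bits incurs
total squared Hellinger error of order $d\log(N/d)$ in the worst case.
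Theorems~\ref{thm:main} and~\ref{thm:lower} say that $n$ traces incur the same
total with $N=nF$. This holds although the tokens within a trace are dependent
and the teacher's own choices determine its later states. Forced tokens add
nothing, although the learner is not told which tokens are forced.

\paragraph{What is not proved.}
The optimality is worst-case over classes of a given pseudo-dimension. A
particular class may avoid the logarithm, and we do not characterize when this
happens. Theorem~\ref{thm:main} does not contain the DS bound of \citet{Li2026}
over large alphabets. By Theorem~\ref{thm:rule}, no learner that outputs one
next-token model for arbitrary environments can attain that bound. We do not know
whether a policy that remembers its whole history can attain it in an unknown
random environment. Finally, our learner is not computationally efficient.

\section{Conclusion}

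The optimal sample complexity of learning sampled Chain-of-Thought traces is
determined by the pseudo-dimension of the next-token class and the logarithm of
the number of forks. This interpolates between the length-free deterministic
rate and the rate for fully random teachers. It is attained by a single
next-token model, under misspecification and unknown dynamics. Replacing the
pseudo-dimension by the DS dimension costs such a learner a factor $\log T$, even
when the teacher is deterministic.

\appendix

\section{Path loss and Hellinger distance}\label{app:hellinger}

\begin{proof}[Proof of Lemma~\ref{lem:hellinger}]
All expectations are under $P_q$, and $\ell=\ell_q(h;Y)$. Let $\cF_t$ be generated
by the first $t$ states and tokens and the environment's next response. Put
\[
 e_t=\Hel\bigl(h(\cdot\mid x_t),q(\cdot\mid x_t)\bigr),\qquad
 R_t=\prod_{j\le t}\sqrt{\frac{h(a_j\mid x_j)}{q(a_j\mid x_j)}} ,
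\]
with $e_t=0$ and $R_t=R_\tau$ for $t>\tau$. Then $e_t$ is
$\cF_{t-1}$-measurable, and
\[
 \E[R_t\mid\cF_{t-1}]=R_{t-1}(1-e_t/2),\qquad
 \E[R_t^2\mid\cF_{t-1}]\le R_{t-1}^2 .
\]
The second relation bounds every stopped version of $R$ in $L_2$, which justifies
optional stopping. The environment's factors cancel in the likelihood ratio, so
$\Hel(P_h,P_q)=2(1-\E R_\tau)$.

Let $\sigma$ be the least $t\ge0$ such that $t=\tau$, or $R_t\ge2$, or
$e_1+\dots+e_{t+1}>1$. Then $R_{t-1}<2$ for $1\le t\le\sigma$, and
$\sum_{t\le\sigma}e_t\le\ell$. Hence
\[
 1-\E R_\sigma=\frac12\,\E\sum_{t\le\sigma}R_{t-1}e_t\le\E\ell,\qquad
 \E(R_\sigma-1)^2\le2(1-\E R_\sigma)\le2\E\ell .
\]
If $\sigma<\tau$, there are two cases. Either $R_\sigma\ge2$, and then
$R_\sigma\le2(R_\sigma-1)^2$. Or $R_\sigma<2$ and $\ell=1$. So in all cases
$R_\sigma-R_\tau\le2(R_\sigma-1)^2+2\ell$. Taking expectations gives
$1-\E R_\tau\le7\E\ell$.
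\end{proof}

\section{From leave-one-out loss to risk}\label{app:martingale}

\begin{proof}[Proof of Lemma~\ref{lem:martingale}]
All sums are over $n/2<k\le n$. Put
\[
 X_k=\ell_q(f_k;Y_k),\qquad r_k=\E_{Y\sim P}\,\ell_q(f_k;Y),\qquad
 b_k=\frac{\Loo_q(Y_1,\dots,Y_k)}k .
\]
We have $\E[X_k\mid Y_1,\dots,Y_{k-1}]=r_k$, and $e^{-x}\le1-x/2$ on $[0,1]$.
Conditioning successively gives $\E\exp\sum_k(r_k/2-X_k)\le1$.

Let $\mathcal B_k$ be generated by the multiset $\{Y_1,\dots,Y_k\}$ and by
$Y_{k+1},\dots,Y_n$. These $\sigma$-fields decrease in $k$. The map $\Bag$ is
symmetric in its input. Hence $X_j$ for $j>k$ and $b_j$ for $j\ge k$ are
$\mathcal B_k$-measurable. By exchangeability, $\E[X_k\mid\mathcal B_k]=b_k$. Use
$e^x\le1+2x$ on $[0,1]$, and condition successively starting from the smallest
$k$. This gives $\E\exp\sum_k(X_k-2b_k)\le1$.

By Markov's inequality, with probability at least $1-2\delta/3$ both exponents
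are at most $\log(3/\delta)$. Adding them gives
$\sum_kr_k\le4\sum_kb_k+4\log(3/\delta)$.
\end{proof}

\end{document}
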